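# Non-Lipschitz Programs in Which Linear Constraints Need No Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a locally Lipschitz objective function, linear constraints always yield Karush–Kuhn–Tucker (KKT) conditions and an exact penalization at a local minimizer. We ask which non-Lipschitz terms can be added to the objective without losing these properties. An arbitrary lower semicontinuous term preserves exact penalization for all concave objectives if and only if the convex envelope of each of its truncations over each polytope is Lipschitz. For the indicator function of a closed set, this holds if and only if the intersection of the set with any polytope has a polytope as its convex hull. We then consider definable terms that grow at least like a square root away from a set on which they are Lipschitz. Such a term preserves KKT conditions for all locally Lipschitz objectives if and only if every tangent direction to that set is a feasible direction, and it is enough to test linear objectives on lines. This multiplier rule applies even where error bounds, exact penalization and asymptotic regularity all fail.

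**Keywords.** Non-Lipschitz program · linear constraints · necessary optimality · exact penalization · convex envelope

**Mathematics Subject Classification.** 90C26 · 90C30 · 90C46

## 1 Introduction

This paper concerns the program

$$
\min\ f(x)+\Phi(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0, \tag{1}
$$

in which $f:\mathbb R^d\to\mathbb R$ is locally Lipschitz, $\Phi:\mathbb R^d\to(-\infty,\infty]$ is lower semicontinuous (lsc), and the mappings $g,h$ are **affine**. The term $\Phi$ may be a sparsity penalty or the indicator function of an abstract constraint set.

If $\Phi$ is locally Lipschitz, Hoffman's lemma [13] and Clarke's principle [7, Proposition 2.4.3] give an exact penalization, and hence KKT conditions, at every local minimizer. For non-Lipschitz $\Phi$ both conclusions can fail. Guo and Ye [11] recovered them under conditions that couple $\Phi$ with the constraints: $\partial^\infty$-quasi-normality, $\partial^\infty$-RCPLD, $D^*$-quasi-normality, or an error bound for a restricted system. KKT conditions were later obtained under the weaker uniform qualification condition [15] and under AM-regularity [8]. For a fixed problem, exact penalization is equivalent to calmness [4]. All these conditions must be checked for each constraint system and each point.

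Some terms need no such check. Using Robinson's theorem [19], Guo and Ye showed that linear constraints always admit an exact penalization when $\Phi(x)=\sum_i|a_i^Tx|^p+\delta_\Omega(x)$, with $0<p<1$ and $\Omega$ a finite union of polyhedra [11, Section 5]; see also [6]. Polyhedrality is not necessary, since concave inequality constraints need no qualification either [1, 2]. This raises a question that does not seem to have been studied:

*For exactly which terms $\Phi$ do linear constraints need no qualification?*

Our results are the following.

- **Exact penalization.** For an arbitrary lsc $\Phi$, exact penalization holds for all concave $f$ and all linear constraints if and only if the truncations of $\Phi$ have Lipschitz convex envelopes on polytopes (Theorem 3). A corresponding characterization holds for locally semiconcave $f$, a class containing all $C^2$ functions. For the indicator of an arbitrary closed set, linear $f$ suffice as tests, and the condition becomes polyhedrality of convex hulls (Theorem 4).

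- **KKT conditions.** For a class of definable terms that includes indicators, the $\ell_0$ and rank functions, and $\ell_p$ penalties with $p\le1/2$, KKT conditions hold for all locally Lipschitz $f$ and all linear constraints if and only if tangent directions to certain sets attached to $\Phi$ are feasible (Theorem 2). Sufficiency extends to sums of such terms (Theorem 1). It does not follow from the conditions in [8, 11, 15] or from an error bound (Example 4).

We do not characterize the KKT property for arbitrary lsc terms. Example 3 shows that the growth assumption in Theorem 2 cannot be weakened to any exponent above $1/2$.

Section 2 collects the tools. Section 3 introduces the conditions and shows that feasibility of tangent directions passes to tangent cones. Necessary optimality conditions are treated in Section 4 and exact penalization in Section 5.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\delta_Z$ for the indicator of $Z$. The Euclidean and $\ell_1$ distances to $Z$ are $\operatorname{dist}_Z$ and $\Delta_Z$. Polytopes may have any dimension. Concave objectives are finite on $\mathbb R^d$, and local minimizers of (1) are understood to lie in $\operatorname{dom}\Phi$. Put

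$$
\mathcal F:=\{x:g(x)\le0,\ h(x)=0\},\qquad r(x):=\|g(x)_+\|_1+\|h(x)\|_1 .
$$

By Hoffman's lemma, if $\mathcal F\ne\emptyset$, then each of $r$ and $\operatorname{dist}_{\mathcal F}$ is bounded by a constant multiple of the other.

For a bounded function $\varphi$ on a polytope $P$, the convex envelope

$$
\operatorname{co}_P\varphi(x):=\inf\Big\{\sum\alpha_i\varphi(x_i):x=\sum\alpha_ix_i,\ x_i\in P,\ \alpha_i>0,\ \sum\alpha_i=1\Big\}
$$

is the largest convex minorant of $\varphi$ on $P$. The formula shows that its restriction to a face $G$ is $\operatorname{co}_G\varphi$.

As in [20], $T_Z$, $\mathcal N_Z$ and $\partial$ denote the contingent cone, the limiting normal cone and the limiting subdifferential. The subderivative is

$$
d\varphi(x)(w):=\liminf_{t\downarrow0,\ w'\to w}\frac{\varphi(x+tw')-\varphi(x)}t .
$$

**Proposition 1.** *Let $\varphi$ be lsc and finite at $x$.*

(i) *If $d\varphi(x)(0)=0$, then $\partial(d\varphi(x))(0)\subseteq\partial\varphi(x)$.*

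(ii) *If $\varphi$ is proper and positively homogeneous, then $\partial\varphi(x)\subseteq\partial\varphi(0)$.*

(iii) *If $u$ is Lipschitz around $x$ and $x$ locally minimizes $\varphi+u$, then $0\in\partial\varphi(x)+\partial u(x)$.*

(iv) *If $\varphi(x)=\sum_i\varphi_i(x_i)$ with lsc $\varphi_i$ and separate blocks $x_i$, then $\partial\varphi(x)=\prod_i\partial\varphi_i(x_i)$.*

Part (i) is [20, 6.27(a)] applied to the epigraph, together with [20, 8.2, 8.9]. Part (ii) follows from $\partial\varphi(tx)=\partial\varphi(x)$ by letting $t\downarrow0$. For (iii) and (iv) see [20, 10.1, 10.10, 10.5].

*Definable* refers to a fixed o-minimal structure on the real field [9]. The reader may think of semialgebraic sets, or of the structure generated by the exponential when irrational powers occur. Parts (i)–(iii) below are standard [9], and (iv) is [3, Proposition 4 and Lemma 8].

**Proposition 2.**

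(i) *A definable subset of $\mathbb R$ is a finite union of points and intervals, and their number is bounded in a definable family. A definable function of one variable is $C^2$ outside a finite set and has one-sided limits in $[-\infty,\infty]$.*

(ii) *A definable set-valued mapping with nonempty values has a definable selection.*

(iii) *A definable set has a finite partition into connected definable $C^2$ manifolds such that a stratum meeting the closure of another lies in that closure and has smaller dimension.*

(iv) *The domain of a definable lsc function $\varphi$ has a finite partition into definable $C^1$ manifolds $S$ such that $\varphi|_S$ is $C^1$ and, for $x\in S$, the projection of every $v\in\partial\varphi(x)$ onto the tangent space of $S$ is the gradient of $\varphi|_S$ at $x$.*

By (i), definable Lipschitz functions are directionally differentiable. If $Z$ is closed and definable and $x\in Z$, then

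$$
\lim_{\sigma\downarrow0}\Delta_Z(x+\sigma w)/\sigma=\Delta_{T_Z(x)}(w). \tag{2}
$$

Indeed, the limit exists, the quotient is the $\ell_1$ distance from $w$ to $(Z-x)/\sigma$, and $T_Z(x)$ is the outer limit of these sets.

## 3 Conditions on the non-Lipschitz term

None of the following conditions involves $f$, $g$ or $h$.

**Definition 1.** Let $\Phi$ be lsc and let $Z\subseteq\mathbb R^d$ be closed.

(a) $\Phi$ has *Lipschitz envelopes* if $\operatorname{co}_P\min\{\Phi,M\}$ is Lipschitz on $P$ for every polytope $P$ and every $M\in\mathbb R$.

(b) $Z$ has *polytopal hulls* if $\operatorname{conv}(Z\cap P)$ is a polytope or empty for every polytope $P$.

(c) $Z$ is *tangentially feasible at* $x\in Z$ if, for each $w\in T_Z(x)$, we have $x+tw\in Z$ for all small $t>0$. It is *tangentially feasible* if this holds at every point of $Z$.

Locally Lipschitz functions satisfy (a), by a result of Laraki [16]. Hillestad and Jacobsen [12] established (b) for reverse convex sets. Property (c) was studied for convex sets in [18]. It holds for polyhedra and for sets defined by smooth concave inequalities, and it is preserved by finite unions and intersections.

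**Example 1.** If $\Phi$ is finite and concave on each cell of a finite polyhedral subdivision, its envelopes are polyhedral and hence Lipschitz. This covers $\sum_i|a_i^Tx|^p$ with $0<p<1$, and also $\sqrt{|x_1x_2|}$.

In contrast, let $\Phi(x)=|x_2-x_1^2|^p$ with $0<p<1$. On $[-1,1]\times[0,1]$ its envelope equals $|t|^{\max\{1,2p\}}$ at $(t,0)$ and $0$ at $(t,t^2)$, so it is not Lipschitz. $\square$

The next definition abstracts the mechanism of [11, Section 5], where $\Phi$ is Lipschitz on a restricted set and rises with infinite slope away from it.

**Definition 2.** Let $x\in\operatorname{dom}\Phi$ and let $Z\ni x$ be closed. We call $\Phi$ *steep at $x$ with floor $Z$* if there is a Lipschitz function $\psi:\mathbb R^d\to\mathbb R$ such that, for every $M>0$,

$$
\psi+M\operatorname{dist}_Z\le\Phi\le\psi+\delta_Z\quad\text{near }x. \tag{3}
$$

We call it *root-steep* if moreover, for some $c>0$,

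$$
\psi+c\sqrt{\operatorname{dist}_Z}\le\Phi\le\psi+\delta_Z\quad\text{near }x. \tag{4}
$$

We add the word *definably* when $\Phi$, $\psi$ and $Z$ are definable.

**Example 2.** A locally Lipschitz function is root-steep with floor $\mathbb R^d$. An lsc function with finitely many values, such as an indicator, the $\ell_0$ function or the rank, is root-steep at $x$ with floor $\{\Phi\le\Phi(x)\}$.

Now let $\Phi=\sum_i|\omega_i|^p+\delta_\Omega$, with $\omega_i$ locally Lipschitz and $\Omega$ closed. For $x\in\Omega$ put $I=\{i:\omega_i(x)=0\}$ and $Z=\{z\in\Omega:\omega_i(z)=0,\ i\in I\}$. Suppose that $\sum_{i\in I}|\omega_i|\ge c\operatorname{dist}_Z^N$ on $\Omega$ near $x$. Then $\Phi$ is steep at $x$ with floor $Z$ if $Np<1$, and root-steep if $Np\le1/2$. $\square$

To study tangential feasibility, we compare tangent lines of curves in $Z$ with the function $\Delta_Z$. The polyhedrality of the $\ell_1$ norm is essential here.

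**Lemma 1.** *Let $Z\neq\emptyset$ be closed and definable, let $x,w\in\mathbb R^d$, and put $D(t):=\Delta_Z(x+tw)$. Let $y(t)\in Z$ be a definable choice of an $\ell_1$-nearest point to $x+tw$. For all but finitely many $t$, the functions $D$ and $y$ are $C^2$ near $t$, and for all small $|s|$,*

$$
\Delta_Z\big(y(t)+sy'(t)\big)\ \ge\ D(t+s)-D(t)-sD'(t). \tag{5}
$$

*Proof.* Put $e(t):=x+tw-y(t)$. Outside a finite set, $y$ is $C^2$ and the sign vector $\epsilon\in\{-1,0,1\}^d$ of $e$ is locally constant. Near such a $t$ we have $D=\langle\epsilon,e\rangle$, and the components of $e$ with sign $0$ vanish identically. Hence, for small $|s|$,

$$
\big\|x+(t+s)w-y(t)-sy'(t)\big\|_1=\|e(t)+se'(t)\|_1=D(t)+sD'(t).
$$

The triangle inequality gives (5). $\square$

Call a continuous function on $\mathbb R$ *piecewise concave* if it is concave on each component of the complement of a finite set.

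**Proposition 3.** *Let $Z\ne\emptyset$ be closed and definable.*

(i) *$Z$ is tangentially feasible if and only if $\Delta_Z$ is piecewise concave along every line.*

(ii) *If $Z$ is not tangentially feasible at $x\in Z$, there is a definable $C^2$ curve $y:(0,\varepsilon)\to Z$, with $y(t)\to x$ as $t\downarrow0$, such that*

$$
\liminf_{s\to0}\frac{\operatorname{dist}_Z(y(t)+sy'(t))}{s^2}>0\qquad\text{for every }t\in(0,\varepsilon). \tag{6}
$$

*Proof.* Let $Z$ be tangentially feasible and fix a line. In Lemma 1 we have $\pm y'(t)\in T_Z(y(t))$, so the left side of (5) vanishes for small $|s|$. Thus $D''\le0$ outside a finite set, and $D$ is piecewise concave.

Now suppose that $w\in T_Z(x)$ is not a feasible direction, and let $D(t)=\Delta_Z(x+tw)$. By Proposition 2(i) and (2), $D(t)>0$ for small $t>0$, while $D(t)/t\to0$ as $t\downarrow 0$. Since $D(0)=0$, the function $D$ is not concave on any interval $[0,\varepsilon]$. This completes (i).

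By definability, $D''$ has constant sign on some $(0,\varepsilon)$, and this sign must be positive. After decreasing $\varepsilon$, (5) gives (6). Finally, $\|y(t)-x\|_1\le2t\|w\|_1$. $\square$

The admissible step length in Definition 1(c) need not be uniform in $x$ or $w$. Even so, the property survives linearization.

**Proposition 4.** *If $Z$ is closed, definable and tangentially feasible, then so is $T_Z(x)$ for every $x\in Z$.*

*Proof.* The cone $T_Z(x)$ is closed and definable. Fix $a,w\in\mathbb R^d$ and put

$$
D_\sigma(t):=\Delta_Z\big(x+\sigma(a+tw)\big)/\sigma,\qquad\sigma>0 .
$$

Let $X_\sigma$ be the set of points near which $D_\sigma$ is not $C^2$. These finite sets form a definable family, so their cardinalities are bounded. By Proposition 3(i) and the continuity of $D_\sigma''$ off $X_\sigma$, the function $D_\sigma$ is concave on each component of $\mathbb R\setminus X_\sigma$.

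Choose $\sigma_\nu\downarrow0$ so that $|X_{\sigma_\nu}|$ is constant and the ordered points of $X_{\sigma_\nu}$ converge in $[-\infty,\infty]$. On a compact interval avoiding their finitely many limits, $D_{\sigma_\nu}$ is concave for large $\nu$. By (2), $t\mapsto\Delta_{T_Z(x)}(a+tw)$ is therefore piecewise concave. Apply Proposition 3(i) again. $\square$

## 4 Necessary optimality conditions

**Definition 3.** A point $x^*\in\mathcal F\cap\operatorname{dom}\Phi$ is a *KKT point* of (1) if

$$
0\in\partial f(x^*)+\partial\Phi(x^*)+\mathcal N_{\mathcal F}(x^*).
$$

Since $g,h$ are affine, $\mathcal N_{\mathcal F}(x^*)$ consists of the vectors $\sum\lambda_i\nabla g_i+\sum\mu_j\nabla h_j$ with $\lambda_i\ge0$ and $\lambda_ig_i(x^*)=0$. This is therefore the notion used in [11].

We obtain multipliers by linearizing repeatedly. Gfrerer [10] used repeated linearization under metric subregularity. Here no subregularity is available, and Proposition 4 allows the process to continue.

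Call a tuple $(k_0,\dots,k_s)$ of positively homogeneous functions on $\mathbb R^d$ a *model* if:

- $k_0$ is finite and Lipschitz;
- for $i\ge1$, $k_i=u_i+\delta_{K_i}$, where $u_i$ is definable and Lipschitz and $K_i$ is a closed, definable, tangentially feasible cone;
- $\sum_{i=0}^sk_i\ge0$ on $\mathbb R^d$.

**Lemma 2.** *Let $f$ be locally Lipschitz, and let $\Phi_1,\dots,\Phi_s$ be definably steep at $x$ with tangentially feasible floors $Z_i$. If $x$ locally minimizes $f+\sum\Phi_i$, then $(df(x),d\Phi_1(x),\dots,d\Phi_s(x))$ is a model.*

*Proof.* Let $\psi_i$ be as in (3). By (2) and (3),

$$
d\Phi_i(x)\ge d\psi_i(x)+M\Delta_{T_{Z_i}(x)}\qquad\text{for every }M>0.
$$

If $w\in T_{Z_i}(x)$, then $\Phi_i(x+tw)=\psi_i(x+tw)$ for small $t>0$. Hence

$$
d\Phi_i(x)=d\psi_i(x)+\delta_{T_{Z_i}(x)},
$$

which has the required form by Proposition 4.

Let $w\in\bigcap_iT_{Z_i}(x)$. The difference quotients of each $\Phi_i$ along the ray $x+tw$ converge to $d\Phi_i(x)(w)$. Those of $f$ have lower limit $df(x)(w)$. Local minimality makes the sum of these numbers nonnegative. For all other $w$ the sum is $+\infty$. $\square$

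**Lemma 3.** *Every model satisfies $0\in\sum_{i=0}^s\partial k_i(0)$.*

*Proof.* Put $k:=\sum k_i$. Call a subspace $L$ *admissible* if each $k_i$ is finite and linear on $L$ and

$$
k_i(w+l)=k_i(w)+k_i(l)\qquad(w\in\mathbb R^d,\ l\in L).
$$

Then $k=0$ on $L$, because $k\ge0$. The subspace $\{0\}$ is always admissible. We argue by downward induction on the dimension of an admissible subspace. The initial case $L=\mathbb R^d$ falls under Case (a).

*Case (a): $k>0$ on $L^\perp\setminus\{0\}$.* We claim that, for some $\rho>0$,

$$
H_\rho(w_0,\dots,w_s):=\sum_{i=0}^sk_i(w_i)+\rho\sum_{i=1}^s\|w_i-w_0\|\ \ge0\quad\text{everywhere}.
$$

Otherwise there are tuples with $H_\nu(w_0^\nu,\dots,w_s^\nu)<0$ for $\nu=1,2,\dots$. The function $H_\nu$ is positively homogeneous and is unchanged when the same $l\in L$ is added to all its arguments. We may therefore assume that $w_0^\nu\in L^\perp$ and $\max_i\|w_i^\nu\|=1$.

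The $k_i$ are bounded below on the unit ball, so $w_i^\nu-w_0^\nu\to0$. Along a subsequence, all $w_i^\nu$ tend to one unit vector $w\in L^\perp$. Lower semicontinuity gives $k(w)\le0$, a contradiction.

Thus the origin minimizes $H_\rho$. By Proposition 1(iii)–(iv), there are $v_i\in\partial k_i(0)$ such that $-(v_0,\dots,v_s)$ is a subgradient of the convex penalty term at the origin. That term vanishes on the diagonal, so $\sum v_i=0$.

*Case (b): $k(\bar w)=0$ for some $\bar w\in L^\perp\setminus\{0\}$.* Then $\bar w$ minimizes $k$, and Lemma 2 shows that the functions $\tilde k_i:=dk_i(\bar w)$ form a model. Let $\sigma\in\mathbb R$ and $l\in L$. For small $t>0$ and $t':=t/(1+t\sigma)$, homogeneity gives

$$
\frac{k_i(\bar w+t(w+\sigma\bar w+l))-k_i(\bar w)}t
=\frac{k_i(\bar w+t'w)-k_i(\bar w)}{t'}+\sigma k_i(\bar w)+k_i(l).
$$

Taking lower limits, we obtain

$$
\tilde k_i(w+\sigma\bar w+l)=\tilde k_i(w)+\sigma k_i(\bar w)+k_i(l).
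$$

So $L+\mathbb R\bar w$ is admissible for the new model. By induction and Proposition 1(i)–(ii),

$$
0\in\sum\partial\tilde k_i(0)\subseteq\sum\partial k_i(\bar w)\subseteq\sum\partial k_i(0).\qquad\square
$$

**Theorem 1.** *Let $x^*$ be a local minimizer of (1), where $\Phi=\sum_{i=1}^s\Phi_i$. Suppose that each $\Phi_i$ is lsc and definably steep at $x^*$, with a floor that is tangentially feasible at all its points near $x^*$. Then*

$$
0\in\partial f(x^*)+\sum_{i=1}^s\partial\Phi_i(x^*)+\mathcal N_{\mathcal F}(x^*).
$$

*Proof.* Intersecting each floor with a small box centered at $x^*$ makes it tangentially feasible everywhere. Add the term $\Phi_{s+1}:=\delta_{\mathcal F}$, and apply Lemma 2, Lemma 3 and Proposition 1(i). $\square$

Nothing is assumed about the position of the floors relative to each other or to $\mathcal F$. For root-steep terms, the hypothesis on the floors is also necessary.

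**Theorem 2.** *Let $\Phi$ be lsc and definably root-steep at every $x\in\operatorname{dom}\Phi$, with floor $Z_x$. The following are equivalent.*

(i) *For all locally Lipschitz $f$ and all affine $g,h$, every local minimizer of (1) is a KKT point.*

(ii) *Every local minimizer of (1) is a KKT point whenever $f$ is linear and $\mathcal F$ is a line.*

(iii) *For every $x\in\operatorname{dom}\Phi$, the set $Z_x$ is tangentially feasible at all its points near $x$.*

*Proof.* Theorem 1 gives (iii)⇒(i), and (i)⇒(ii) is trivial.

Suppose that (iii) fails at $x$. Put $Z:=Z_x$, and let $U$ be an open neighborhood of $x$ on which (4) holds. Then $Z$ fails to be tangentially feasible at some point of $Z\cap U$. Take the curve $y$ that Proposition 3(ii) provides at that point. After decreasing $\varepsilon$, the curve lies in $U$ and in one stratum of the partition in Proposition 2(iv), and $\varphi:=\Phi\circ y=\psi\circ y$ is $C^2$.

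Fix $t\in(0,\varepsilon)$ and put $\bar y:=y(t)$ and $e:=y'(t)$. By (6), $e\neq0$. By Proposition 2(iv),

$$
\langle v,e\rangle=\varphi'(t)\qquad\text{for all }v\in\partial\Phi(\bar y). \tag{7}
$$

Since $\psi$ is Lipschitz and $y(t+s)=\bar y+se+O(s^2)$, we have

$$
\psi(\bar y+se)=\varphi(t)+s\varphi'(t)+O(s^2).
$$

Together with (4) and (6), this gives $\gamma,C>0$ such that, for small $|s|$,

$$
\Phi(\bar y+se)\ge\Phi(\bar y)+s\varphi'(t)+2\gamma|s|-Cs^2 .
$$

Choose $a$ with $\langle a,e\rangle=\gamma-\varphi'(t)$, and let $f:=\langle a,\cdot\rangle$ and $\mathcal F:=\bar y+\mathbb Re$. For small $|s|$, the objective at $\bar y+se$ exceeds its value at $\bar y$ by at least $\gamma|s|-Cs^2$. Hence $\bar y$ is a local minimizer.

If it were a KKT point, some $v\in\partial\Phi(\bar y)$ would satisfy $\langle a+v,e\rangle=0$. By (7) this inner product equals $\gamma>0$. Thus (ii) fails. $\square$

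One consequence is that the flat zero sets of the bridge penalties in [11] are forced when the exponent is small.

**Corollary 1.** *Let $\omega$ be a polynomial mapping with zero set $Z\ne\emptyset$. Let $N\geq 1$ be such that, near each point of $Z$, $\|\omega\|\ge c\operatorname{dist}_Z^N$ for some $c>0$. If $0<p\le1/(2N)$, then $\Phi=\|\omega\|^p$ has property (i) of Theorem 2 if and only if $Z$ is a finite union of affine subspaces.*

Such an $N$ always exists by the Hörmander–Łojasiewicz inequality [14].

*Proof.* The function $\Phi$ is locally Lipschitz off $Z$ and root-steep with floor $Z$ at points of $Z$. By Theorem 2, property (i) is equivalent to tangential feasibility of $Z$. Finite unions of affine subspaces have this property.

Conversely, let $Z$ be tangentially feasible and partition it as in Proposition 2(iii). The strata that lie in the closure of no other stratum are open in $Z$, and their union is dense in $Z$. Every tangent line of such a stratum stays in it near the point of contact. Its second fundamental form therefore vanishes, so it is an open subset of an affine subspace $A$. The polynomial $\omega$ then vanishes on all of $A$. Hence $Z$ is the union of these finitely many subspaces. $\square$

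The next example shows that the square root in (4) is optimal for Theorem 2. The role of the exponent $1/2$ in multiplier rules was observed by Yang and Meng [21].

**Example 3.** Let $\Phi(x)=|x_2-x_1^2|^p$ with $1/2<p<1$. It grows like $\operatorname{dist}_Z^p$ away from the parabola $Z$, which is not tangentially feasible.

Let $x\in Z$ be a local minimizer of (1). For $w\in T_Z(x)$ we have $\Phi(x+tw)=O(t^{2p})=o(t)$, and $d\Phi(x)=\delta_{T_Z(x)}$ is the indicator of a line. Thus $(df(x),d\Phi(x),d\delta_{\mathcal F}(x))$ is a model, and $x$ is a KKT point by Lemma 3 and Proposition 1(i). Off $Z$ the function $\Phi$ is locally Lipschitz. So (i) of Theorem 2 holds while (iii) fails. $\square$

## 5 Exact penalization

We say that (1) is *exact* if each of its local minimizers is a local minimizer of $f+\Phi+\rho r$ for some $\rho>0$, which may depend on the minimizer. The first result needs neither definability nor steepness.

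**Theorem 3.** *Let $\Phi:\mathbb R^d\to(-\infty,\infty]$ be lsc. Problem (1) is exact for all concave $f$ and all affine $g,h$ if and only if $\Phi$ has Lipschitz envelopes.*

*Proof.* Write $\Phi_M:=\min\{\Phi,M\}$. This function is bounded on compact sets.

*Sufficiency.* Let $x^*$ be a local minimizer with objective value $\alpha$, and fix $M>\Phi(x^*)$. Choose a box $B$ centered at $x^*$ such that $f+M\ge\alpha$ on $B$ and $f+\Phi\ge\alpha$ on $\mathcal F\cap B$. Then $f+\Phi_M\ge\alpha$ on $\mathcal F\cap B$.

The box is a finite union of polytopes $P$ on which $r$ is affine. It suffices to show that $f+\Phi_M+\rho r\ge\alpha$ on each $P$ for large $\rho$. If $G:=P\cap\mathcal F$ is empty, this follows from $\min_Pr>0$.

Otherwise $G$ is a face of $P$, and $\alpha-f$ is a convex minorant of $\Phi_M$ on $G$. Hence

$$
f+\operatorname{co}_P\Phi_M=f+\operatorname{co}_G\Phi_M\ge\alpha\quad\text{on }G.
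$$

The function $f+\operatorname{co}_P\Phi_M$ is Lipschitz on $P$, and Hoffman's lemma gives $\operatorname{dist}_G\le\kappa r$ on $P$. Thus $f+\operatorname{co}_P\Phi_M+\rho r\ge\alpha$ on $P$ for large $\rho$, which is enough.

*Necessity.* Fix $M$. We first prove the following claim.

*If $G\subseteq P$ are nonempty polytopes and $u:\mathbb R^d\to\mathbb R$ is convex with $u\le\Phi_M$ on $G$, then for some $\rho>0$,*

$$
u-\rho\operatorname{dist}_G\le\Phi_M\quad\text{on }P. \tag{8}
$$

Since $u$ is Lipschitz on $P$, we have $u-\rho\operatorname{dist}_G\le M$ on $P$ for large $\rho$. By compactness, it remains to obtain $u-\rho\operatorname{dist}_G\le\Phi$ near each $x\in P$, with $\rho$ depending on $x$. There are three cases.

- If $x\notin G$, then near $x$ the function $\operatorname{dist}_G$ is bounded away from zero and $\Phi-u$ is bounded below.
- If $x\in G$ and $u(x)<\Phi(x)$, lower semicontinuity gives $u<\Phi$ near $x$.
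- If $x\in G$ and $u(x)=\Phi(x)$, then $x$ solves (1) with $f=-u$ and $\mathcal F=G$. Exactness gives the inequality.

This proves the claim.

We show by induction on $\dim P$ that $E:=\operatorname{co}_P\Phi_M$ is Lipschitz. The case $\dim P=0$ is trivial. Let $G$ be a facet of $P$. By induction, $E|_G=\operatorname{co}_G\Phi_M$ has some Lipschitz constant $L$. The function

$$
u(x):=\min_{z\in G}\{E(z)+L\|x-z\|\}
$$

is convex and Lipschitz on $\mathbb R^d$ and equals $E$ on $G$. So (8) holds for some $\rho$.

By Hoffman's lemma, there is an affine function $\ell$ that vanishes on $G$ and satisfies $\ell\ge\operatorname{dist}_G$ on $P$. Then $u-\rho\ell$ is a convex minorant of $\Phi_M$ on $P$. Hence $u-\rho\ell\le E$ on $P$, with equality on $G$. Since there are finitely many facets, there is $\Lambda$ such that

$$
E(z)-E(x)\le\Lambda\|z-x\|
$$

for all $x\in P$ and all $z$ in the relative boundary of $P$.

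Given distinct $x,x'\in P$, let $z$ be the last point of $P$ on the ray from $x$ through $x'$. Convexity gives

$$
\frac{E(x')-E(x)}{\|x'-x\|}\le\frac{E(z)-E(x)}{\|z-x\|}\le\Lambda .
$$

Exchanging $x$ and $x'$ completes the proof. $\square$

Call $f$ *locally semiconcave* if near each point it agrees with $q+c\|\cdot\|^2$ for some concave $q$ and some $c\ge0$. Every function with a locally Lipschitz gradient is of this kind. Applying Theorem 3 to $\Phi+c\|\cdot\|^2$ gives the following.

**Corollary 2.** *Problem (1) is exact for all locally semiconcave $f$ and all affine $g,h$ if and only if $\Phi+c\|\cdot\|^2$ has Lipschitz envelopes for every $c\ge0$.*

For abstract constraint sets the answer is purely geometric, and it connects with Section 4.

**Theorem 4.** *Let $\Phi=\delta_Z$ with $Z\ne\emptyset$ closed. The following are equivalent.*

(i) *Problem (1) is exact for all linear $f$ and all affine $g,h$.*

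(ii) *Problem (1) is exact for all concave $f$ and all affine $g,h$.*

(iii) *$Z$ has polytopal hulls.*

*If $Z$ is definable, they are also equivalent to each of the following.*

(iv) *$Z$ is tangentially feasible.*

(v) *For all locally Lipschitz $f$ and all affine $g,h$, every local minimizer of (1) is a KKT point.*

The implication (iii)⇒(ii) is the usual vertex argument of concave programming; see [17]. For (i)⇒(iii) we use the Frenet frame of a sequence. Cabrer and Mundici [5] used such frames for a question related to (i): when, on a compact set, is every piecewise linear function that vanishes at the zeros of another dominated by a multiple of it?

*Proof.* (ii)⇒(i) is trivial.

(iii)⇒(ii). Let $x^*$ minimize $f$ on $Z\cap\mathcal F\cap B$, where $B$ is a box centered at $x^*$. Divide $B$ into finitely many polytopes $P$ on which $r$ is affine. The vertices of the sets $\operatorname{conv}(Z\cap P)$ form a finite subset of $Z\cap B$. For large $\rho$ we have $f+\rho r\ge f(x^*)$ at each of them. Since $f+\rho r$ is concave on each $P$, this inequality holds on $Z\cap B$.

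(i)⇒(iii). Suppose that the compact convex set $C:=\operatorname{conv}(Z\cap P)$ has infinitely many extreme points. They lie in $Z\cap P$, so there are extreme points $x^\nu\to\bar x\in Z\cap P$ with $x^\nu\ne\bar x$.

Put $b_1^\nu:=x^\nu-\bar x$. Given nonzero vectors $b_j^\nu$, pass to a subsequence along which $b_j^\nu/\|b_j^\nu\|\to e_j$, and set

$$
a_j^\nu:=\langle e_j,b_j^\nu\rangle,\qquad b_{j+1}^\nu:=b_j^\nu-a_j^\nu e_j .
$$

Pass to a further subsequence along which $b^\nu_{j+1}$ is either always zero or never zero, and stop in the first case. The $e_j$ are orthonormal, so the process stops at some $k\le d$. For large $\nu$ we obtain

$$
x^\nu-\bar x=\sum_{j=1}^ka_j^\nu e_j,\qquad 0<a_j^\nu\to0,\qquad a_i^\nu=o(a_j^\nu)\ \ (i>j). \tag{9}
$$

Let $E_j:=\operatorname{span}\{e_1,\dots,e_j\}$. We claim that for each $j\le k$ there is

$$
z_j\in Z\cap P\cap(\bar x+E_j)\quad\text{with}\quad m_j:=\langle e_j,z_j-\bar x\rangle>0 .
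$$

If not, $\bar x$ solves (1) with $f=-\langle e_j,\cdot\rangle$ and $\mathcal F=P\cap(\bar x+E_j)$. Describe $\mathcal F$ by inequalities for $P$ and equations for $\bar x+E_j$. By (9), $r(x^\nu)=o(a_j^\nu)$, whereas $f(x^\nu)-f(\bar x)=-a_j^\nu$. This contradicts (i).

The vectors $z_j-\bar x$ form a basis of $E_k$. Their coordinate matrix in the basis $(e_j)$ is upper triangular with diagonal entries $m_j$. Inverting it and using (9) gives

$$
x^\nu-\bar x=\sum_{j=1}^k\beta_j^\nu(z_j-\bar x),\qquad\beta_j^\nu=a_j^\nu\big(1/m_j+o(1)\big).
$$

For large $\nu$, the $\beta_j^\nu$ are positive and sum to less than one. Thus $x^\nu$ lies in the relative interior of the simplex $\operatorname{conv}\{\bar x,z_1,\dots,z_k\}\subseteq C$. Since $k\ge1$, it is not an extreme point, a contradiction.

Now let $Z$ be definable. Theorem 2 gives (iv)⇔(v).

(iv)⇒(iii). The extreme points of $\operatorname{conv}(Z\cap P)$ form a definable subset of $Z\cap P$. If this subset were infinite, it would contain a manifold of positive dimension. Let $w\ne0$ be tangent to that manifold at $x$. Since $Z\cap P$ is tangentially feasible, $x\pm tw\in Z\cap P$ for small $t>0$. This contradicts the extremality of $x$.

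(i)⇒(iv). By Proposition 1(iii), exactness implies the KKT condition. Hence (i) implies condition (ii) of Theorem 2, which gives (iv). $\square$

Definability cannot be dropped from the second part. The set $\{0\}\cup\{1/\nu:\nu=1,2,\dots\}\subset\mathbb R$ satisfies (iii) but not (iv).

Theorem 4 also gives an exact penalization result for steep terms that needs no error bound for the restricted system.

**Corollary 3.** *Let $\Phi$ be steep at a local minimizer $x^*$ of (1), with a floor $Z$ that has polytopal hulls. If $f+\Phi$ agrees with a concave function on $Z$ near $x^*$, then $x^*$ locally minimizes $f+\Phi+\rho r$ for large $\rho$.*

*Proof.* By Theorem 4, $x^*$ locally minimizes the locally Lipschitz function $f+\psi+\rho r$ on $Z$ for some $\rho$. By Clarke's principle, it locally minimizes $f+\psi+\rho r+M\operatorname{dist}_Z$ for some $M$. Now use (3). $\square$

In Theorem 4, statement (v) allows every locally Lipschitz objective, while (ii) allows only concave ones. Our last example, built on Peano's surface, shows that this difference cannot be removed. It also separates Theorem 1 from the known qualification conditions.

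**Example 4.** On $\mathbb R^3$ let

$$
u(x):=(x_2-2x_1^2)(3x_1^2-x_2),\qquad v(x):=-(x_2-x_1^2)^2-x_1^4,
$$

$$
S:=\{x:5x_2\le11x_1^2\},\qquad Z:=\{x\in S:x_3\ge u(x),\ x_3\ge v(x)\}.
$$

*The set $Z$ is tangentially feasible.* The Hessians of $u$ and $v$ in $(x_1,x_2)$ have lower right entry $-2$ and determinants $4(11x_1^2-5x_2)$ and $8(4x_1^2-x_2)$. Both are therefore negative semidefinite on $S$.

Let $w\in T_Z(x)$. Each of the constraint functions $5x_2-11x_1^2$, $u-x_3$ and $v-x_3$ that is active at $x$ has nonpositive derivative in the direction $w$. The first is concave, so $x+tw\in S$ for small $t\ge0$. The other two are then concave along this segment, so $x+tw\in Z$ for small $t\geq 0$. Hence $\Phi=\delta_Z$ has all five properties in Theorem 4.

*Exact penalization fails for a convex quadratic objective.* Take the single constraint $x_3=0$ and $f(x)=2x_1^2-x_2$. On $Z\cap\mathcal F$ we have $u\le0$ and $5x_2\le11x_1^2$, which force $x_2\le2x_1^2$. So the origin is a global minimizer. But the points $(t,\frac{11}5t^2,\frac4{25}t^4)$ lie in $Z$, and at these points

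$$
f+\rho r=-\tfrac15t^2+\tfrac4{25}\rho t^4<0\qquad\text{for small }t\ne0 .
$$

In particular, the system $x\in Z$, $x_3=0$ has no local error bound at the origin, and $D^*$-quasi-normality fails.

*The other qualification conditions fail as well.* Let $e_1,e_2,e_3$ be the coordinate vectors. The inequalities defining $Z$ satisfy the Mangasarian–Fromovitz condition at the origin, so $\mathcal N_Z(0)=\mathbb R_+e_2-\mathbb R_+e_3$. This cone meets $\mathcal N_{\mathcal F}(0)=\mathbb Re_3$ nontrivially. By [11, Section 3], neither $\partial^\infty$-quasi-normality nor $\partial^\infty$-RCPLD holds.

AM-regularity [8, Definition 2.6] and the uniform qualification condition [15] would require

$$
\limsup_{Z\ni x\to0}\big(\mathcal N_Z(x)+\mathbb Re_3\big)\subseteq\mathcal N_Z(0)+\mathbb Re_3 .
$$

At $(t,t^2,-t^4)\in Z$ with $t>0$, only the constraint $x_3\ge v$ is active, and $(-4t^3,0,-1)$ is a normal vector. Thus $-e_1$ belongs to the left side, but not to the right side. $\square$
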